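# WHEN A SEARCH FOR THE ROOT OF A REGRESSION FUNCTION MUST REPEAT ITS LEVELS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

An observation made at the level $x\in[0,1]$ has an unknown distribution $F_x$ with mean $M(x)$, and we wish to solve $M(x)=a$ by choosing levels sequentially. The recursion of Robbins and Monro [10] is steered by the sign of $M-a$, as are bisection methods such as that of Yu, Banerjee and Ritov [14]. Yamazoe [13] instead draws each level from a density built from the earlier observations. He assumes bounded variances, finitely many roots, and that $M$ stays away from $a$ at a distance from the roots. He proves that the densities concentrate on the roots with probability one under two further conditions: $M-a$ has constant sign between roots, and $M$ is Lipschitz at each root.

We ask how far these two conditions can be relaxed, by any choice of densities, if $M$ is still continuous at its roots. For bounded $M$, either one can be given up (Theorem 2). They cannot both be given up, because a process with densities never observes the same level twice.

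Theorem 1 determines exactly when this obstruction occurs. Suppose that every $F_x$ lies in a given weakly closed set $\mathcal G$ of laws with uniformly bounded second moments. Say that $\mathcal G$ *hides* $a$ if members with means arbitrarily close to $a$, but different from it, are mixtures of members whose means keep a fixed distance from $a$.

- If $\mathcal G$ does not hide $a$, independent uniform levels give a strongly consistent estimate of a root.
- If $\mathcal G$ hides $a$, every consistent procedure must, for some family, repeat infinitely many levels with probability one. Two observations per level always suffice.

Replication is therefore necessary for binary responses and unnecessary for Poisson responses. For normal responses with a known constant variance it is unnecessary. It becomes necessary as soon as the variance may vary with the level in a nondegenerate interval, however short. This last fact rests on a representation of a normal law as a mixture of nearby normal laws whose means avoid a neighbourhood of its own (Lemma 3).

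Theorem 3 measures the value of replication. Take two-point responses, with the target midway between the two values. Suppose that $|M(x)-a|$ lies between two given positive multiples of $|x-x_0|$, with no condition on the sign. With $n$ observations and at most $r\le n$ at any level, the minimax error has exact order
$$\{1+n(r-1)\}^{-1/4}.$$

The closest earlier results known to us are those of Barber [1] and Lee and Barber [8]. They show that distribution-free confidence intervals for a regression function cannot shrink unless covariate values recur. Those results concern independent samples and guarantees that are uniform over all distributions. Theorem 1 concerns arbitrary sequential designs and asks only for consistency at each fixed family. In that setting $M$ itself can be estimated in $L^2$ without replication (Stone [11]), so the obstruction is not a lack of identifiability.

Several tools are borrowed. Constructions that mislead an estimate at infinitely many times are familiar from the theory of discernibility; see Cover [2] and Dembo and Peres [3]. Random signs are standard in minimax testing [4], and adaptive sampling from a population of coins is studied by Lee and Valiant [7]. It is classical that mixtures of normal laws over both mean and variance are not identifiable (Teicher [12]). To obtain a gap in the means we use a fundamental solution due to Jones [5], in the way Littman [9] used it in control theory.

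## 2. Notations and formulation

Let $\mathcal G$ be a weakly closed set of probability laws on $R^1$ with $\sup_{G\in\mathcal G}\int y^2\,dG<\infty$. Then $\mathcal G$ is compact, and the mean $\mu(G)$ is bounded and continuous on it. A *family* is a measurable map $x\mapsto F_x\in\mathcal G$, and we put $M(x)=\mu(F_x)$.

Let $\mathcal F(\mathcal G)$ consist of the families for which $R=\{x;\ M(x)=a\}$ is finite and nonempty and

$$\inf\{|M(x)-a|;\ \operatorname{dist}(x,R)\ge\varepsilon\}>0\quad\text{for every }\varepsilon>0,\tag{1}$$

$$M\text{ is continuous at each point of }R.\tag{2}$$

The two further conditions of [13, Theorem 2] are

$$M-a\text{ has constant sign on each component of }[0,1]\setminus R,\tag{3}$$

$$\limsup_{x\to z}\frac{|M(x)-a|}{\omega(|x-z|)}<\infty\quad\text{for each }z\in R,\tag{4}$$

with $\omega(t)=t$. We allow $\omega$ to be any continuous, strictly increasing function with $\omega(0)=0$.

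A *procedure* uses an auxiliary random sequence $W$. The level $X_n$ is a measurable function of $(W,Y_1,\dots,Y_{n-1})$, and the response $Y_n$ has conditional law $F_{X_n}$. The estimate $\theta_n\in[0,1]$ is a measurable function of $(W,Y_1,\dots,Y_n)$. The procedure is *consistent* on a class if $\operatorname{dist}(\theta_n,R)\to0$ in probability for each family of the class. It is *strongly consistent* if the convergence holds with probability one. A level is *repeated* if it occurs at least twice among the $X_n$.

By a *random observation process* we mean any procedure in which the law $\beta_n$ of $X_{n+1}$, given the past observations and past random choices, has a density. With probability one it repeats no level. Yamazoe's criterion is

$$\beta_n\{x;\ \operatorname{dist}(x,R)<\varepsilon\}\to1\quad\text{with probability one, for every }\varepsilon>0.\tag{5}$$

If (5) holds, then $\theta_n=X_{n+1}$ is consistent.

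Conversely, a strongly consistent estimate based on independent uniform levels yields a random observation process satisfying (5). At step $n$, with probability $1/n$, draw the level uniformly from $[0,1]$. Otherwise draw it uniformly from the points within $1/n$ of the current estimate. The estimate is computed from the draws of the first kind, of which there are infinitely many with probability one.

For $c>0$ let $H_c$ be the set of all mixtures of the laws $G\in\mathcal G$ with $|\mu(G)-a|\ge c$. It is compact, being a continuous image of a compact set of mixing measures. We say that $\mathcal G$ *hides* $a$ if

$$\text{there are }c>0\text{ and }G_j\in\mathcal G\cap H_c\text{ with }\mu(G_j)\ne a\text{ and }\mu(G_j)\to a.\tag{6}$$

## 3. Lemmas

Let $\Gamma(x,u)$ be a law depending measurably on $(x,u)\in[0,1]^2$. We run a fixed procedure in two models.

- In the model $P_h$, the family is $x\mapsto\Gamma(x,U_{\lfloor x/h\rfloor})$, where $U_0,U_1,\dots$ are independent and uniform. Thus $P_h$ is an average over genuine families.
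- In the *ideal model* $Q$, each level $x$ receives a new independent uniform variable $U$ when it is first visited. All observations at $x$ are then drawn from $\Gamma(x,U)$.

**LEMMA 1.** *For each $n$, the law of $(W,Y_1,\dots,Y_n)$ under $P_h$ tends in total variation to its law under $Q$ as $h\to0$.*

**PROOF.** Take independent uniform variables $V_1,V_2,\dots$. Realize $Q$ by giving $V_l$ to the $l$th distinct level visited. Realize $P_h$ by giving $V_l$ to the $l$th distinct cell $[ih,(i+1)h)$ visited. Use the same $W$ and the same random numbers for the responses.

The two runs agree until two distinct levels fall in one cell. The probability of this within $n$ steps is at most
$$Q\{0<|X_i-X_j|<h\text{ for some }i,j\le n\},$$
which tends to zero. ∎

**LEMMA 2.** *Let $(X_i,Z_i)$ be independent and identically distributed, with $X_i$ uniform on $[0,1]$ and $Z_i$ real. For a dyadic interval $J$, let $P_J$ be the law of $Z_1$ given $X_1\in J$. Let $s$ be a given bounded, nonnegative, weakly upper semicontinuous function of laws. Then there are dyadic intervals $J_n$, computed from the first $n$ pairs, such that $|J_n|+s(P_{J_n})\to0$ with probability one whenever*
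$$\inf_J\{|J|+s(P_J)\}=0.\tag{7}$$

**PROOF.** Let $\mathcal J_n$ be the set of dyadic intervals of length at least $n^{-1/4}$. Let $P_{J,n}$ be the empirical law of the $Z_i$ with $i\le n$ and $X_i\in J$, and let $\rho$ be the Lévy metric.

By Hoeffding's inequality, a given $J\in\mathcal J_n$ contains fewer than $n^{3/4}/2$ levels with probability at most $\exp(-n^{1/2}/2)$. If it contains at least that many, the Dvoretzky–Kiefer–Wolfowitz inequality bounds the probability of $\rho(P_{J,n},P_J)\ge n^{-1/4}$ by a constant times $\exp(-n^{1/4})$. Hence, with probability one, $\rho(P_{J,n},P_J)<n^{-1/4}$ for all large $n$ and all $J\in\mathcal J_n$.

Put
$$s_n(J)=\sup\{s(P);\ \rho(P,P_{J,n})<n^{-1/4}\}.$$
This is lower semicontinuous in $P_{J,n}$, and so measurable. Let $J_n$ minimize $|J|+s_n(J)$ over $\mathcal J_n$. For large $n$ we have $s(P_{J_n})\le s_n(J_n)$. For each fixed $J$, upper semicontinuity gives $\limsup s_n(J)\le s(P_J)$. The assertion now follows from (7). ∎

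We shall use Lemma 2 when, in addition to (7),

$$\inf\{s(P_J);\ \operatorname{dist}(J,R)\ge\varepsilon\}>0\quad\text{for every }\varepsilon>0.\tag{8}$$

The midpoint of $J_n$ is then strongly consistent.

**LEMMA 3.** *There are $T<\infty$ and a probability measure $\lambda$ on $\{1\le|x|\le5\}\times[0,T+1]$ such that*
$$\int\exp(\xi x-\xi^2t/2)\,\lambda(dx,dt)=1\quad\text{for every real }\xi.\tag{9}$$

**PROOF.** Write $e_\xi(x,t)$ for the integrand, so that $(\partial_t+\frac12\partial_x^2)e_\xi=0$. A stopped Brownian motion will give a measure satisfying (9) with very little mass in $|x|<1$. We then remove that mass by a signed correction.

Let $B$ be a standard Brownian motion started at zero. Let $\tau_0$ be the first time $t$ at which either $|B_t|=5$, or $t\ge1$ and $|B_t|=1$. Let $T>1$, and let $S$ be uniform on $[T,T+1]$ and independent of $B$. Put
$$\tau=\begin{cases}\min(\tau_0,T)&\text{if }|B_1|<1,\\ \min(\tau_0,S)&\text{otherwise.}\end{cases}$$
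This is a bounded randomized stopping time. By optional stopping, the law $\nu$ of $(B_\tau,\tau)$ satisfies $\int e_\xi\,d\nu=1$.

Write $\nu=\nu_1+\nu_2$, where $\nu_2$ is the restriction to $|x|<1$. Then $\nu_1$ is carried by the set in the statement, and $\nu_2$ is carried by $(-1,1)\times\{T\}$. On the set
$$D_T=\{2\le|x|\le3\}\times[T,T+1]$$
the measure $\nu_1$ has a density, equal at $(x,t)$ to the density of $B_t$ on the event $\{\tau_0>t\}$.

The principal Dirichlet eigenvalue of $-\frac12\partial_x^2$ is $\pi^2/8$ on $(-1,1)$, and $\pi^2/32$ on $(1,5)$ and on $(-5,-1)$. Each outer interval holds positive surviving mass at time $1$. The eigenfunction expansion of killed Brownian motion therefore gives, for large $T$,

$$\nu_2(R^2)\le C_1e^{-\pi^2T/8},\qquad \frac{d\nu_1}{dx\,dt}\ge c_1e^{-\pi^2T/32}\ \text{ on }D_T,\tag{10}$$

with positive constants independent of $T$.

Jones [5] proved that there is a distribution $E$ on $R^2$, supported in $R^1\times[0,1]$, with $(\partial_t-\frac12\partial_x^2)E=\delta_{(0,0)}$. It is smooth off the origin, since the heat operator is hypoelliptic. Choose a smooth $\zeta$, supported in $(-3,3)$ and equal to $1$ on $[-2,2]$. For $|y|\le1$ the distribution $w=\zeta(x)E(x-y,t)$ has compact support, and
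$$(\partial_t-\tfrac12\partial_x^2)w=\delta_{(y,0)}-k_y,\qquad k_y(x,t)=\zeta'(x)E_x(x-y,t)+\tfrac12\zeta''(x)E(x-y,t).$$
The function $k_y$ vanishes outside $\{2\le|x|\le3\}\times[0,1]$. There $1\le|x-y|\le4$, so $|k_y|\le C_2$ uniformly in $y$. Pairing the last equation with $e_\xi$ and multiplying by $e^{-\xi^2T/2}$, we get

$$e_\xi(y,T)=\iint_{D_T}k_y(x,t-T)\,e_\xi(x,t)\,dx\,dt.\tag{11}$$

Regarding $\nu_2$ as a measure in $y$, define
$$\lambda=\nu_1+\Big\{\int k_y(x,t-T)\,\nu_2(dy)\Big\}\,dx\,dt.$$
By (11), $\lambda$ satisfies (9). The added density is carried by $D_T$ and has absolute value at most $C_1C_2e^{-\pi^2T/8}$. By (10), $\lambda$ is nonnegative for large $T$. Taking $\xi=0$ shows that its total mass is one. ∎

In the next lemma the responses are $\pm1$. For a fixed number $n$ of observations, put
$$N=\#\{(i,j);\ i<j\le n,\ X_i=X_j\}.$$
Let $I$ be an interval, and let $P_*$ be the model given by a function $M_*$ that vanishes on $I$. Let $g$ be measurable with $0\le g\le\eta\le1/2$. Let $Q$ be the ideal model in which each level $x\in I$ has mean $\pm g(x)$, with independent fair signs, and the other levels have mean $M_*(x)$.

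**LEMMA 4.** *If the procedure always keeps $N\le p$, then the Kullback–Leibler divergence for $(W,Y_1,\dots,Y_n)$ satisfies $K(P_*,Q)\le84\eta^4p$.*

**PROOF.** Let $k_i$ be the number of earlier visits to $X_i$, and let $S_i$ be the sum of the responses at those visits. Sums over $i$ are restricted to $X_i\in I$.

Under $Q$, Bayes' formula gives the conditional mean of $Y_i$ as
$$v_i=g\tanh(S_i\operatorname{artanh}g),\qquad g=g(X_i).$$
Thus $|v_i|\le\min(1/2,\,2\eta^2|S_i|)$. Since $-\frac12\log(1-v^2)\le v^2$ for $|v|\le1/2$, the chain rule gives

$$K(P_*,Q)\le4\eta^4E_*\sum_iS_i^2.\tag{12}$$

The procedure may prefer levels at which $|S_i|$ is large. To allow for this, put $f(S,k)=(S^2-4k)^2-9k$. Direct expansion shows that
$$\tfrac12f(S+1,k+1)+\tfrac12f(S-1,k+1)-f(S,k)=24k-2S^2.$$
Also $f(0,0)=f(\pm1,1)=0$, so $f(S,k)\ge-9k(k-1)$ at every attainable pair.

Sum $f$ over the visited levels of $I$ at time $n$. The sum is at least $-18N$, while $\sum k_i\le N$. Under $P_*$ the responses in $I$ are fair signs, and therefore
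$$-18p\le E_*\sum_i(24k_i-2S_i^2)\le24p-2E_*\sum_iS_i^2.$$
Hence $E_*\sum S_i^2\le21p$, and (12) completes the proof. ∎

## 4. Main theorems

**THEOREM 1.** *Let $\mathcal G$ be weakly closed with uniformly bounded second moments.*

(i) *If $\mathcal G$ does not hide $a$, independent uniform levels give an estimate that is strongly consistent on $\mathcal F(\mathcal G)$. Hence some random observation process satisfies* (5) *on this class.*

(ii) *If $\mathcal G$ hides $a$, then for every procedure consistent on $\mathcal F(\mathcal G)$ there is a family in this class, with a single root, under which infinitely many levels are repeated with probability one. Hence no random observation process satisfies* (5) *on this class.*

(iii) *In either case, two observations at each of a sequence of independent uniform levels give an estimate that is strongly consistent on $\mathcal F(\mathcal G)$.*

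**PROOF.** (i) Apply Lemma 2 with $Z_i=Y_i$ and
$$s(P)=\sup\{c>0;\ P\in H_c\},\qquad\sup\emptyset=0.$$
The sets $H_c$ are closed and decreasing, so $s$ is upper semicontinuous. Since $P_J=|J|^{-1}\int_JF_x\,dx$, condition (1) gives (8).

To check (7), fix $c>0$. As (6) fails, there is $\eta>0$ such that no $G\in\mathcal G$ with $0<|\mu(G)-a|<\eta$ belongs to $H_c$. By Lebesgue's differentiation theorem, applied to a countable convergence-determining set of test functions, $P_J\to F_x$ weakly for almost every $x$ as the dyadic interval $J$ shrinks to $x$. By (2) and the finiteness of $R$, we can choose such an $x$ with $0<|M(x)-a|<\eta$. Then $F_x\notin H_c$, so $s(P_J)\le c$ for all sufficiently short dyadic $J$ containing $x$. This proves (7).

(ii) Take $c$ and $G_j$ from (6). Passing to a subsequence, we may assume that $G_j\to G_\infty$, where $G_\infty\in\mathcal G\cap H_c$ and $\mu(G_\infty)=a$. Call $G\in\mathcal G$ *distant* if $|\mu(G)-a|\ge c$, and fix a distant law $G_0$. For $1\le j\le\infty$ choose a measurable map $\gamma_j$ from $[0,1]$ into the distant laws such that

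$$G_j=\int_0^1\gamma_j(u)\,du.\tag{13}$$

We shall choose increasing times $n_k$, meshes $h_k$, and two nested sequences of closed intervals $L_k$ and $I_k$, starting from $L_1=[0,1/3]$ and $I_1=[2/3,1]$. Each interval will lie in the interior of its predecessor and be at most half as long. All these choices are nonrandom.

Let $z_k$ be the midpoint of $I_k$, and put $j_k(x)=\lceil1/|x-z_k|\rceil$, with $j_k(z_k)=\infty$. Let $x_0$ be the common point of the $L_k$. With independent uniform variables $U_{k,i}$, define a random family by

$$F_x^\infty=\begin{cases}G_k&\text{if }x\in L_k\setminus L_{k+1},\\ G_\infty&\text{if }x=x_0,\\ \gamma_{j_k(x)}(U_{k,\lfloor x/h_k\rfloor})&\text{if }x\in I_k\setminus I_{k+1},\\ G_0&\text{otherwise.}\end{cases}\tag{14}$$

Its only root is $x_0\le1/3$, and its mean is continuous there. Outside any neighbourhood of $x_0$ it uses only distant laws and finitely many $G_k$. So every realization belongs to $\mathcal F(\mathcal G)$. All probabilities below are averaged over the $U_{k,i}$.

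Suppose that $L_k$, $I_k$ and all earlier choices are fixed. Then (14) is determined outside $L_k\cup I_k$.

*Choice of $n_k$.* Let $F^k$ agree with (14) outside $L_k\cup I_k$, equal $G_k$ on $L_k$, and equal $G_{j_k(x)}$ at $x\in I_k$. Every realization belongs to $\mathcal F(\mathcal G)$ and has the single root $z_k\ge2/3$. By consistency and dominated convergence, there is $n_k$, larger than the earlier times, such that
$$P_{F^k}\{\theta_{n_k}>1/2\}>1-2^{-k}.$$

*Choice of $h_k$.* Let $A_k$ be the event that $\theta_{n_k}>1/2$ or that some level in $I_k$ is repeated by time $n_k$. Put $\Gamma(x,u)=\gamma_{j_k(x)}(u)$ on $I_k$, and $\Gamma(x,u)=F_x^k$ elsewhere. By (13), the first response at a level $x\in I_k$ has law $F_x^k$ in the ideal model. That model can thus be coupled with the run under $F^k$ until a level in $I_k$ is repeated. Consequently $Q(A_k)>1-2^{-k}$.

Apply Lemma 1 conditionally on the $U_{l,i}$ with $l<k$, and then use dominated convergence. For a small enough $h_k$, the family
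$$\tilde F_x^k=\Gamma(x,U_{k,\lfloor x/h_k\rfloor})$$
satisfies $P_{\tilde F^k}(A_k)>1-2^{-k}$.

*Choice of $L_{k+1}$ and $I_{k+1}$.* Among any $m$ disjoint intervals, one is visited by time $n_k$ with probability at most $n_k/m$. We can therefore choose the next two intervals so that, under $\tilde F^k$, their union is visited by time $n_k$ with probability at most $2^{-k}$. This completes the induction.

Let $B_k$ be the event that a level in $I_k\setminus I_{k+1}$ is repeated. The families $F^\infty$ and $\tilde F^k$ agree outside $L_{k+1}\cup I_{k+1}$, so their runs can be coupled until that set is visited. Hence

$$P_{F^\infty}\{\theta_{n_k}>1/2\}+P_{F^\infty}(B_k)\ge1-2^{1-k}.\tag{15}$$

The first term tends to zero by consistency and dominated convergence. Thus $P_{F^\infty}(B_k)\to1$, and infinitely many $B_k$ occur with probability one. By Fubini's theorem the same is true for some fixed realization of $F^\infty$. The sets $I_k\setminus I_{k+1}$ are disjoint, so (ii) follows.

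(iii) Let $Y_i,Y_i'$ be the two responses at $X_i$, and put $Z_i=(Y_i-a)(Y_i'-a)$. The second moments of the $P_J$ are bounded by a constant $C$ depending only on $\mathcal G$ and $a$. Define

$$s(P)=|\mu(P)|\ \text{ if }\int z^2\,dP\le C,\qquad s(P)=0\ \text{ otherwise.}\tag{16}$$

This function is upper semicontinuous, and $s(P_J)=|J|^{-1}\int_J(M-a)^2dx$. Conditions (2) and (1) give (7) and (8) respectively, so Lemma 2 applies. ∎

**COROLLARY.** (a) *The set of Bernoulli laws hides every $a\in(0,1)$.*

(b) *Suppose that $\int y^2\,dG=\psi(\mu(G))$ on $\mathcal G$ for a strictly convex $\psi$. Then $\mathcal G$ hides no $a$. This covers Poisson laws, binomial laws with a fixed number of at least two trials, and translates of one law of finite variance, in each case with means in a compact interval.*

(c) *Let $b>0$ and $0<v_0\le v_1$. The set of normal laws with means in $[a-b,a+b]$ and variances in $[v_0,v_1]$ hides $a$ if and only if $v_0<v_1$.*

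**PROOF.** Every Bernoulli law is a mixture of the point masses at $0$ and $1$, which gives (a).

In (b), suppose that $G\in\mathcal G$ is the expectation of a random member $G'$. Then $E\mu(G')=\mu(G)$ and $E\psi(\mu(G'))=\psi(\mu(G))$. Strict convexity forces $\mu(G')=\mu(G)$ with probability one, so (6) fails.

In (c), the case $v_0=v_1$ follows from (b). Otherwise take $T$ and $\lambda$ from Lemma 3, and choose $c>0$ with $11c\le b$ and $4c^2(T+1)\le v_1-v_0$. Comparing moment generating functions by means of (9), we obtain
$$\mathcal N(m,v_1)=\int\mathcal N(m+2cx,\ v_1-4c^2t)\,\lambda(dx,dt).$$
If $|m-a|\le c$, every component belongs to the given set and has mean at distance at least $c$ from $a$. Thus (6) holds. ∎

The model of [13] allows all response laws with variances below a positive bound. It contains a set of the kind in (c) with $v_0<v_1$. Conditions (3) and (4) therefore cannot both be removed from Yamazoe's theorem, whatever densities are used. The next theorem shows that, for bounded $M$, either is enough by itself.

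**THEOREM 2.** *Let $\mathcal G$ be weakly closed with uniformly bounded second moments. Some random observation process satisfies* (5) *for all families in $\mathcal F(\mathcal G)$ that obey* (3). *For each given $\omega$, some random observation process satisfies* (5) *for all families in $\mathcal F(\mathcal G)$ that obey* (4).

**PROOF.** By Section 2 it suffices to give strongly consistent estimates from independent uniform levels. Put $m_J=|J|^{-1}\int_J(M-a)\,dx$.

Under (3), apply Lemma 2 with $Z_i=Y_i-a$ and the function (16), for a suitable $C$. Then $s(P_J)=|m_J|$. Condition (2) gives (7), and (1) together with (3) gives (8).

Under (4), update the estimate only when $n$ is a power of two. Let $\mathcal J_n$ be as in Lemma 2, and put
$$m_{J,n}=\frac1{n|J|}\sum_{i\le n,\ X_i\in J}(Y_i-a).$$
Its variance is at most $C/(n|J|)$. By Chebyshev's inequality, the probability that $|m_{J,n}-m_J|>n^{-1/8}$ for some $J\in\mathcal J_n$ is $O(n^{-1/4})$. This is summable over powers of two.

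Let $D_n$ be the least positive integer $D$ for which some $z\in[0,1]$ satisfies
$$|m_{J,n}|\le D\,\omega(\operatorname{dist}(z,J)+|J|)+n^{-1/8}\quad\text{for all }J\in\mathcal J_n,$$
and let $\theta_n$ be the least such $z$.

Fix a root $x_0$. Since $M$ is bounded, (4) gives an integer $D$ with $|M(x)-a|\le D\omega(|x-x_0|)$ for all $x$. With probability one, $D_n\le D$ for large $n$. Every limit point $z$ of $\theta_n$ then satisfies $|m_J|\le D\omega(\operatorname{dist}(z,J)+|J|)$ for all dyadic $J$. By differentiation, $|M(x)-a|\le D\omega(|x-z|)$ almost everywhere. Now (1) implies that $z\in R$. ∎

Finally, let the responses be $\pm1$ and let $a=0$. Fix $0<A_1<A_2\le1$. Let $\mathcal L$ be the class of measurable $M$ for which there is $x_0\in[0,1]$ with
$$A_1|x-x_0|\le|M(x)|\le A_2|x-x_0|\quad\text{for all }x.$$

**THEOREM 3.** *For these responses and this class, there are positive constants $c$ and $C$, depending only on $A_1$ and $A_2$, with the following properties.*

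(i) *Let $n$ be arbitrary. If the number $N$ of pairs of observations at a common level satisfies $E_MN\le p$ for every $M\in\mathcal L$, then*
$$\sup_{M\in\mathcal L}E_M|\theta_n-x_0|\ge c(1+p)^{-1/4}.$$

(ii) *Let $1\le r\le n$. Taking the infimum over procedures with at most $r$ observations at any level,*
$$c\{1+n(r-1)\}^{-1/4}\le\inf\sup_{M\in\mathcal L}E_M|\theta_n-x_0|\le C\{1+n(r-1)\}^{-1/4}.$$

**PROOF.** (i) Modify the procedure so that, once its next level would make $N$ exceed $p'=10(1+p)$, it takes only unused levels and reports $0$. By Markov's inequality, the modification takes effect with probability at most $1/10$ for each $M\in\mathcal L$.

Put $A=(A_1+A_2)/2$, and choose $\kappa\ge2$ with $A\kappa/(\kappa+1)\ge A_1$ and $A\kappa/(\kappa-1)\le A_2$. Let
$$\delta=c_0(1+p)^{-1/4},\qquad\eta=(\kappa+1)\delta,\qquad I=[\tfrac12-\kappa\delta,\ \tfrac12+\kappa\delta],$$
where $c_0$ is so small that $\eta\le1/2$ and $84\eta^4p'\le1/50$ for every $p$.

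Let $M_*$ vanish on $I$ and equal $A|x-\frac12|$ elsewhere. On $I$ put $g_\pm(x)=A|x-(\frac12\pm\delta)|$, so that $g_\pm\le\eta$. By the choice of $\kappa$, every measurable function that equals $M_*$ off $I$ and has absolute value $g_\pm$ on $I$ belongs to $\mathcal L$, with root $\frac12\pm\delta$.

Let $Q_\pm$ be the corresponding ideal models for the modified procedure. By Lemma 4 and Pinsker's inequality, each is within total variation $1/10$ of $P_*$. One of the events $\{\theta_n\le\frac12\}$ and $\{\theta_n\ge\frac12\}$ has $P_*$-probability at least $1/2$. Suppose it is the first, the other case being symmetric.

This event has probability at least $4/10$ under $Q_+$. By Lemma 1 it has probability at least $3/10$ under some $M\in\mathcal L$ with root $\frac12+\delta$. For the original procedure its probability is then at least $2/10$. The expected error is therefore at least $\delta/5$.

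(ii) The lower bound follows from (i), since $N\le n(r-1)/2$. The upper bound is trivial for $r=1$, so let $r\ge2$.

A *reading* of an interval with budget $k\ge2$ is defined as follows. Put $s=\min(r,k)$, and take $s$ observations at each of $\ell=\lfloor k/s\rfloor$ unused levels in the interval. Let $Z$ be the average of $Y_iY_j$ over the pairs at a common level. The mean $v$ of $Z$ is the average of $M^2$ over the chosen levels. The variance formula for a $U$-statistic [6], with $\ell s\ge k/2$, gives

$$\operatorname{Var}Z\le\frac1\ell\Big(\frac{4v}s+\frac2{s(s-1)}\Big)\le\frac{8v}k+\frac8{ks}.\tag{17}$$

Fix an integer $K\ge16A_2/A_1$ and start with $I_0=[0,1]$. At stage $j=0,\dots,J-1$, divide the current interval $I_j$, of length $w=2^{-j}$, into $K$ equal cells. Put $m=J-j$, and take $2m-1$ readings of each cell with budget
$$k_j=\lceil B(4^j+16^j/r)\rceil,$$
where $B\ge2$ is a constant. Select a cell with the smallest median reading. Let $I_{j+1}\subset I_j$ have length $w/2$ and contain all points of $I_j$ within $w/4$ of that cell's midpoint. The final estimate is the midpoint of $I_J$.

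Suppose that $x_0\in I_j$, and put $d=(A_1w/16)^2$. Then $M^2\le d$ on a cell containing $x_0$, and $M^2\ge4d$ on every cell at distance at least $w/8$ from $x_0$. Also $M^2\le w^2$ on $I_j$, so (17) is at most $16w^4/B$. Choose $B$ so large that Chebyshev's inequality gives $P(|Z-v|>d)\le1/(16K)$.

The probability that some cell has $m$ or more readings with $|Z-v|>d$ is then at most $K4^m(16K)^{-m}\le4^{-m}$. Outside this event, the cell containing $x_0$ has median at most $2d$, and every cell at distance at least $w/8$ has median at least $3d$. It follows that $x_0\in I_{j+1}$. Summing over the first stage at which $x_0$ is lost, we obtain
$$E_M|\theta_n-x_0|\le2^{-J}+\sum_{j<J}4^{-(J-j)}2^{-j}\le2^{1-J}.$$

The number of observations is at most $C_1(4^J+16^J/r)$ for a constant $C_1\ge1$. Take the largest $J\ge1$ with $2C_14^J\le(nr)^{1/2}$, or $J=0$ if there is none. Since $r\le n$, at most $n$ observations are needed. Any remaining ones are taken at unused levels and ignored. With this choice $2^{-J}$ is at most a constant times $(nr)^{-1/4}$, which proves the upper bound. ∎

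*Remark 1.* Theorem 1 (ii) uses no property of the design other than the absence of ties. It applies to deterministic designs, and to densities that concentrate arbitrarily fast.

*Remark 2.* The function built in (14) is continuous at its root but has jumps elsewhere. Discontinuities are unavoidable in such a counterexample: a continuous $M$ with finitely many roots satisfies (3), and so falls under Theorem 2.

*Remark 3.* On $\mathcal L$, Theorem 2 gives a random observation process that converges for every $M$, while Theorem 3 with $r=1$ shows that none converges uniformly. Allowing two observations per level reduces the minimax error from a constant to order $n^{-1/4}$. Order $n^{-1/2}$ is reached exactly when $r$ is of order $n$.
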